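\documentclass[final]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\vp}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{frontmatter}

\title{Exact zero-free regions and sharp cumulant bounds for sums of independent sub-exponential random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find all possible complex zeros of the moment generating function of a zero-mean random variable $X$ with $\E(e^{|X|}-1-|X|)\le\vp$. Two-point distributions are extremal. The threshold level $\vp=1$ is critical: as $m\to\infty$, the best bound on the $m$th cumulant is asymptotic to $\vp(m/e)^m$ for $\vp\le1$, and to $2(m-1)!/r(\vp)^m$ for $\vp>1$, with an explicitly described $r(\vp)<1$. The exact zero-free region for sub-Gaussian random variables is also obtained.
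\end{abstract}

\begin{keyword}
sub-exponential random variables \sep Orlicz norms \sep zeros of moment generating functions \sep cumulants
\MSC[2010] 60E15 \sep 60E10
\end{keyword}

\end{frontmatter}

\section{Known results on zeros and cumulants of sub-exponential random variables: Review}\label{review}

The complex zeros of a moment generating function (m.g.f.) govern the growth of the cumulants. Bounds on cumulants, in turn, give two-sided estimates of large deviation probabilities; see \cite{SS,DJS}.

For a real-valued random variable (r.v.) $X$, write $\phi_X(z):=\E e^{zX}$, and let $\ka_m(X)$ be its $m$th cumulant. Put
\begin{equation*}
\psi(u):=e^u-1-u,\qquad \|X\|_\vp:=\inf\{x>0\colon\E\psi(|X|/x)\le\vp\}.
\end{equation*}
This is the norm $\|X\|_{\psi_{11};\vp}$ of Pinelis \cite{pin}, who calls $\vp>0$ its threshold level. Let
\begin{equation*}
\X_\vp:=\{X\colon\E X=0,\ \|X\|_\vp\le1\}=\{X\colon\E X=0,\ \E\psi(|X|)\le\vp\}.
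\end{equation*}
For $X\in\X_\vp$, the function $\phi_X$ is defined in the strip $|\Re z|\le1$.

Throughout, $S_n:=X_1+\dots+X_n$ is a sum of independent zero-mean r.v.'s, and
\begin{equation*}
B^2:=\vp\sum_{j=1}^n\|X_j\|_\vp^2,\qquad M:=\max_{j\le n}\|X_j\|_\vp\in(0,\infty).
\end{equation*}
The Bernstein-type bounds of \cite{pin} come from the inequality $\phi_{S_n}(h)\le e^{h^2B^2}$ for real $h$ with $|h|\le1/M$. It has the same form at every level, and the customary choice $\vp=1$ is regarded in \cite{pin} as arbitrary.

We ask what the norm controls when $h$ is complex. \emph{Where exactly can $\phi_{S_n}$ vanish, and how large can the cumulants of $S_n$ be? Does some threshold level play a special role here?}

The closest earlier results known to us are as follows.

\begin{enumerate}[1)]
\item By \cite[Lemma~1]{pin}, or by the Maclaurin series,
\begin{equation}\label{eq:quad}
\psi(\lambda u)\le\lambda^2\psi(u)\quad\text{for }\lambda\in[0,1],\ u\ge0.
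\end{equation}
This gives the elementary estimate
\begin{equation}\label{eq:elem}
|\phi_X(z)-1|\le\E\psi(|zX|)\le\vp|z|^2\quad\text{for }X\in\X_\vp,\ |z|\le1.
\end{equation}
So there are no zeros in the disc $|z|<\min(1,\vp^{-1/2})$. For $\vp<1$, Cauchy's inequalities then give $|\ka_m(X)|\le m!\ln\frac1{1-\vp}$.

\item On the imaginary axis there is a sharp classical result, due to Sakovich (see \cite{ush}): if $X$ has variance $\sigma^2$, then $\phi_X(i\be)\ne0$ for $|\be|<\pi/(2\sigma)$. Zeros of Laplace transforms of densities with small variance are surveyed in \cite{stol}. Bobkov, Chistyakov and G\"otze \cite{BCG} give conditions on the zeros that are sufficient for strict sub-Gaussianity.

\item Let $\E X=0$, $\E X^2=\sigma^2$ and $|\E X^m|\le m!K^{m-2}\sigma^2$ for $m\ge3$. Then $|\ka_m(X)|\le m!(2\max(K,\sigma))^{m-2}\sigma^2$; see \cite[Chapter~3]{SS}. On $\X_\vp$ one may need $K\ge1$, and this bound then exceeds $m!$ exponentially.

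\item Zhang \cite{zhang} proved that $|\ka_m(X)|\le C_m\E|X|^m$ for zero-mean $X$, where $C_m\sim(m-1)!/\psi^{-1}(1)^m$. On $\X_\vp$, the moment $\E|X|^m$ can itself be as large as about $\vp(m/e)^m$.
\end{enumerate}

\section{The cost of a zero: two-point distributions are extremal}\label{two}

For real $s$, let $p:=1/(1+e^s)$ and $q:=1-p$, and let $Y_s$ be the zero-mean r.v.\ with
\begin{equation*}
\P(Y_s=q)=p,\qquad\P(Y_s=-p)=q.
\end{equation*}
Note that $Y_{-s}$ has the distribution of $-Y_s$, and
\begin{equation}\label{eq:phiY}
\E e^{wY_s}=qe^{-pw}(1+e^{w-s}).
\end{equation}
The zeros of this function are simple; they are the points $w=s+(2k+1)\pi i$ with integer $k$. Since $|Y_s|\le1$, inequality \eqref{eq:quad} gives
\begin{equation}\label{eq:Ybound}
\E\psi(a|Y_s|)\le pq\,\psi(a)\le e^{a-|s|}\quad\text{for }a\ge0.
\end{equation}

With each non-real $z=\al+i\be$ we associate
\begin{equation}\label{eq:T}
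\de:=\frac\pi{|\be|},\qquad s:=\al\de,\qquad T_z:=\de Y_s.
\end{equation}
Then $\E e^{zT_z}=0$. The next theorem says that, in terms of exponential moments, $T_z$ is the smallest zero-mean r.v.\ with this property.

\begin{theorem}\label{th:1}
Let $z=\al+i\be$ with $\be\ne0$. Suppose that $\E X=0$, $\E e^{\al X}<\infty$ and $\E e^{zX}=0$. Then, for every positive $\theta\ge|\al|$,
\begin{equation}\label{eq:th1}
\E\psi(\theta|X|)\ge\E\psi(\theta|T_z|).
\end{equation}
If $\al\ge0$, then also
\begin{equation}\label{eq:th1exp}
\E e^{\theta X}\ge\E e^{\theta T_z}.
\end{equation}
Both inequalities are strict unless $X$ has the distribution of $T_z$.
\end{theorem}

Following the Chebyshev--Markov method (see \cite{KS}), we construct a minorant that touches the given function at the two atoms of $T_z$. The classical theory does not apply directly: $e^{zx}$ oscillates, and so we have no Chebyshev system on $\R$. Step~3 below deals with the oscillations.

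\begin{lemma}\label{lem:1}
Let $\al\ge0$, $\be>0$ and $Lu:=u''-2\al u'+|z|^2u$. Let $f\in C^2(\R)$ be such that
\begin{enumerate}[(a)]
\item $F:=Lf$ is strictly convex on $\R$;
\item on $(0,\infty)$, $F$ is twice continuously differentiable and $F''\ge\al F'$;
\item $\ell:=\E f'(T_z)\ge0$.
\end{enumerate}
Then, for some complex $\omega$, the function
\begin{equation*}
g(x):=f(x)-\E f(T_z)-\ell x-\Re(\omega e^{zx})
\end{equation*}
vanishes at $x_0:=-p\de$ and $x_1:=q\de$ and is positive elsewhere on $\R$.
\end{lemma}

\begin{proof}
The functions $\Re(\omega e^{zx})$ are all the real solutions of $Lu=0$. So we can choose $\omega$ with $g(x_0)=g'(x_0)=0$. Since $\E T_z=\E e^{zT_z}=0$, we have $\E g(T_z)=\E g'(T_z)=0$. Hence $g(x_1)=g'(x_1)=0$ as well.

The function
\begin{equation*}
G(x):=Lg(x)=F(x)-|z|^2\big(\E f(T_z)+\ell x\big)+2\al\ell
\end{equation*}
is strictly convex. Put $y(x):=e^{-\al x}g(x)$ and $\gamma(x):=e^{-\al x}G(x)$, so that
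\begin{equation}\label{eq:ode}
y''+\be^2y=\gamma,\qquad y=y'=0\ \text{ at }x_0\text{ and }x_1.
\end{equation}
We have to show that $y>0$ outside $\{x_0,x_1\}$.

\emph{Step 1: between the atoms.} The function $\eta(x):=\sin\be(x-x_0)$ is positive on $(x_0,x_1)$ and has simple zeros at the endpoints. With $w:=y'\eta-y\eta'$,
\begin{equation*}
(y/\eta)'=w/\eta^2,\qquad w'=\gamma\eta.
\end{equation*}
The ratio $y/\eta$ tends to $0$ at both endpoints. By Rolle's theorem, $w(\tau)=0$ for some $\tau\in(x_0,x_1)$. Since $w(x_0)=w(x_1)=0$, it follows that $G$ has zeros $t_0\in(x_0,\tau)$ and $t_1\in(\tau,x_1)$.

By strict convexity, $G<0$ on $(t_0,t_1)$ and $G>0$ outside $[t_0,t_1]$. Therefore $w>0$ on $(x_0,\tau)$ and $w<0$ on $(\tau,x_1)$. Thus $y/\eta$ increases from $0$ and then decreases to $0$, and so $y>0$ on $(x_0,x_1)$.

\emph{Step 2: $t_1>0$.} Integrating by parts and using $e^{-\al\de}=p/q$, for any $u\in C^2(\R)$ we get
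\begin{equation*}
\int_{x_0}^{x_1}Lu(t)\,e^{-\al t}\eta(t)\,dt
=\be\big(e^{-\al x_0}u(x_0)+e^{-\al x_1}u(x_1)\big)
=\frac\be q\,e^{-\al x_0}\E u(T_z).
\end{equation*}
Let $\mu$ be the probability measure on $(x_0,x_1)$ with density proportional to $e^{-\al t}\eta(t)$. The choice $u=g$ gives $\int G\,d\mu=0$. The choice $u(t)=t$ shows that the mean of $\mu$ is $2\al/|z|^2$. By Jensen's inequality, $G(2\al/|z|^2)<0$. Hence $t_1>2\al/|z|^2\ge0$.

\emph{Step 3: beyond the atoms.} Consider $H:=G'-\al G$ on $[t_1,\infty)$. We have $H(t_1)=G'(t_1)>0$. By Step~2 and conditions (b) and (c),
\begin{equation*}
H'=F''-\al F'+\al|z|^2\ell\ge0.
\end{equation*}
So $\gamma'=e^{-\al x}H>0$, and $\gamma$ is positive and strictly increasing on $[x_1,\infty)$. For $x>x_1$, solve \eqref{eq:ode} and integrate by parts:
\begin{align*}
\be^2y(x)&=\be\int_{x_1}^x\gamma(t)\sin\be(x-t)\,dt\\
&=\gamma(x_1)\big(1-\cos\be(x-x_1)\big)+\int_{x_1}^x\big(1-\cos\be(x-t)\big)\,d\gamma(t)>0.
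\end{align*}
On $(-\infty,x_0]$, the function $G$ is positive and strictly decreasing. Since $\al\ge0$, so is $\gamma$. The same formula, applied to $y(-x)$, gives $y(x)>0$ for $x<x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Replacing $(X,z)$ by $(X,\bar z)$, $(-X,-z)$ or $(\theta X,z/\theta)$, we may assume that $\be>0$, $\theta=1$ and $0\le\al\le1$.

For $f(x)=e^x$ we have $F(x)=|z-1|^2e^x$, and conditions (a)--(c) clearly hold.

Now let $f(x)=\psi(|x|)$, so that $f''(x)=e^{|x|}$. Then $F''(x)=|z\mp1|^2e^{|x|}>0$ for $\pm x>0$, and $F'(0\pm)=\pm1-2\al$. This gives (a). For $x>0$,
\begin{equation*}
F''(x)-\al F'(x)=(1-\al)|z-1|^2e^x+\al|z|^2\ge0,
\end{equation*}
which is (b). Finally, $q\ge p$, and hence
\begin{equation*}
\ell=pq\Big(\frac{e^{q\de}-1}q-\frac{e^{p\de}-1}p\Big)\ge0.
\end{equation*}

In both cases, Lemma~\ref{lem:1} yields $\E f(X)-\E f(T_z)=\E g(X)\ge0$. Equality forces $X\in\{x_0,x_1\}$ almost surely, and then the condition $\E X=0$ determines the distribution of $X$.
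\end{proof}

\begin{remark}\label{rem:1}
The restriction $\theta\ge|\al|$ cannot be relaxed. For every odd $k\ge1$, the m.g.f.\ of $k\de Y_{ks}$ vanishes at $z$. If $\theta<|\al|$, then \eqref{eq:Ybound} gives $\E\psi(\theta k\de|Y_{ks}|)\to0$ as $k\to\infty$. In particular, off the imaginary axis the variance alone excludes no non-real zero. On that axis, dividing \eqref{eq:th1} by $\theta^2$ and letting $\theta\downarrow0$ recovers Sakovich's bound for sub-exponential r.v.'s.
\end{remark}

\section{The exact zero-free region: the threshold level $1$ is critical}\label{region}

Let
\begin{equation*}
R_\vp(s):=\sqrt{s^2+\pi^2}\,\|Y_s\|_\vp,\qquad r(\vp):=\inf_{s\in\R}R_\vp(s).
\end{equation*}
Here $1/\|Y_s\|_\vp$ is the positive root $a$ of the equation $p\psi(qa)+q\psi(pa)=\vp$. So $R_\vp$ is even and, by the implicit function theorem, smooth. In the notation \eqref{eq:T},
\begin{equation}\label{eq:normT}
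\|T_z\|_\vp=R_\vp(s)/|z|.
\end{equation}

\begin{theorem}\label{th:2}
Take any $\vp>0$.
\begin{enumerate}[(i)]
\item A non-real point $z=\al+i\be$ with $|\al|\le1$ is a zero of $\phi_X$ for some $X\in\X_\vp$ if and only if
\begin{equation*}
|z|\ge R_\vp(\pi\al/|\be|).
\end{equation*}
\item The disc $|z|<r(\vp)$ is the largest open disc centered at $0$ that contains no zero of any $\phi_X$ with $X\in\X_\vp$.
\item One has
\begin{alignat*}{2}
r(\vp)&=1&&\text{if }\vp\le1,\\
r(\vp)&\le\frac\pi{\sqrt{\pi^2+\ln^2\vp}}<1\quad&&\text{if }\vp>1,\\
r(\vp)&=\frac\pi{2\psi^{-1}(\vp)}&&\text{if }\vp\ge\psi(\pi)=18.99\dots.
\end{alignat*}
For $\vp>1$, the infimum defining $r(\vp)$ is attained.
\end{enumerate}
\end{theorem}

There are no real zeros. By Remark~\ref{rem:1}, every non-real point outside the strip is a zero of $\phi_X$ for some bounded $X\in\X_\vp$. So the description is complete.

Since $\phi_{S_n}=\prod_j\phi_{X_j}$ and $X_j/M\in\X_\vp$, the exact zero-free region for sums is the same one, scaled by $1/M$, whatever $n$ is.

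\begin{proof}[Proof of Theorem~\ref{th:2}]
By \eqref{eq:normT}, the condition in (i) means that $T_z\in\X_\vp$. It is therefore sufficient, and it is necessary by \eqref{eq:th1} with $\theta=1$.

By \eqref{eq:Ybound},
\begin{equation}\label{eq:Rup}
R_\vp(s)\le\frac{\sqrt{s^2+\pi^2}}{s+\ln\vp}\quad\text{for }s>\max(0,-\ln\vp).
\end{equation}
On the other hand, for any $\lambda>1$ we have $\E\psi(\lambda s|Y_s|)\ge p\psi(\lambda sq)\to\infty$ as $s\to\infty$. Thus $R_\vp(s)\to1$ as $|s|\to\infty$, and $r(\vp)\le1$.

The disc in (ii) therefore lies in the strip, and it is free of zeros by (i). No larger disc is, because the m.g.f.\ of $Y_s/\|Y_s\|_\vp\in\X_\vp$ has a zero of modulus $R_\vp(s)$. This proves (ii).

For $\vp\le1$, estimate \eqref{eq:elem} and part (ii) give $r(\vp)=1$. For $\vp>1$, take $s=\pi^2/\ln\vp$ in \eqref{eq:Rup} to get the second line of (iii). The infimum is then attained, since $R_\vp$ is continuous and tends to $1>r(\vp)$ at infinity.

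Finally, suppose that $u:=\psi^{-1}(\vp)\ge\pi$. We have $R_\vp(0)=\pi/(2u)$. For $s=2t>0$, put
\begin{equation*}
\lambda:=\sqrt{1+4t^2/\pi^2},\qquad V:=2u\lambda Y_s,
\end{equation*}
so that $R_\vp(s)=R_\vp(0)\|V\|_\vp$. The inequality $\sinh t\ge2t/\pi$ implies both $\lambda\le\cosh t$ and $\lambda\tanh t\ge2t/\pi$. In particular, $u\lambda\tanh t\ge2t$. Since $p=(1-\tanh t)/2$,
\begin{equation*}
\E e^{|V|}=e^{u\lambda}\,\frac{\cosh(u\lambda\tanh t-t)}{\cosh t}\ge e^u,\qquad
\E|V|=\frac{u\lambda}{\cosh^2t}\le u.
\end{equation*}
Hence $\E\psi(|V|)\ge\vp$, so that $\|V\|_\vp\ge1$ and $R_\vp(s)\ge R_\vp(0)$.
\end{proof}

\begin{remark}
For $\vp\ge\psi(\pi)$, a symmetric two-point distribution has the zero nearest to the origin. For $1<\vp\le\psi(\pi/2)=2.23\dots$ we have $R_\vp(0)\ge1>r(\vp)$, so the extremal distributions are skewed. For large $\vp$, the true radius $r(\vp)\sim\pi/(2\ln\vp)$ is far larger than the radius $\vp^{-1/2}$ given by \eqref{eq:elem}.
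\end{remark}

\section{Best constants in cumulant bounds}\label{cum}

For $m\ge2$, let $K_m(\vp):=\sup_{X\in\X_\vp}|\ka_m(X)|$. Cumulants are additive and homogeneous, and so
\begin{equation}\label{eq:sum}
|\ka_m(S_n)|\le\frac{K_m(\vp)}\vp\,B^2M^{m-2}.
\end{equation}
The case $n=1$ shows that the constant in \eqref{eq:sum} is the best possible.

\begin{theorem}\label{th:3}
\leavevmode
\begin{enumerate}[(i)]
\item If $\vp\le1$, then $K_m(\vp)\le\vp\,m!\sqrt{2/m}$ for all $m\ge2$. Moreover, uniformly in $\vp\in(0,1]$,
\begin{equation*}
K_m(\vp)\sim\vp\,(m/e)^m\quad\text{as }m\to\infty.
\end{equation*}
\item For each fixed $\vp>1$,
\begin{equation*}
K_m(\vp)\sim\frac{2\,(m-1)!}{r(\vp)^m}\quad\text{as }m\to\infty.
\end{equation*}
\end{enumerate}
\end{theorem}

Note that $\E|X|^m\le\vp\sup_{u>0}u^m/\psi(u)\sim\vp(m/e)^m$ on $\X_\vp$, at every level. So, for $\vp\le1$, cumulants obey asymptotically the same bound as absolute moments. For $\vp>1$ they can be exponentially larger.

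Part (i) relies on the following lemma. Let
\begin{equation*}
\rho_{m,k}:=\frac{m!^2}{(m-k)!\,(m+k)!},\qquad
D_m:=1+2\sum_{k=1}^{m-2}\sqrt{\big(1-\sqrt{k/m}\,\big)\rho_{m,k}}.
\end{equation*}

\begin{lemma}\label{lem:2}
Let $b:=\E\psi(|X|)\in(0,\infty)$ and $\nu_j:=\E|X|^j/(j!\,b)$ for $j\ge2$, so that $\sum_{j\ge2}\nu_j=1$. Then, for all $m\ge2$,
\begin{equation}\label{eq:lem2}
\sum_{j=2}^{m}\nu_j\sqrt{1-j/m}\le1-D_m\nu_m.
\end{equation}
Also, $D_m\ge\sqrt{m/2}$ and $\liminf_{m\to\infty}D_m/\sqrt m\ge\sqrt{2\pi}$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $\nu_{m-k}\nu_{m+k}\ge\rho_{m,k}\nu_m^2$ for $1\le k\le m-2$. So, by the inequality between the arithmetic and geometric means,
\begin{equation*}
1-\sum_{j=2}^{m}\nu_j\sqrt{1-j/m}
\ge\nu_m+\sum_{k=1}^{m-2}\Big(\big(1-\sqrt{k/m}\,\big)\nu_{m-k}+\nu_{m+k}\Big)\ge D_m\nu_m.
\end{equation*}

Next, $D_2=1$. For $3\le m\le8$, the term $k=1$ alone gives $D_m>2\ge\sqrt{m/2}$. In general,
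\begin{equation*}
\rho_{m,k}=\prod_{j=1}^k\Big(1-\frac{2j-1}{m+j}\Big)\ge1-\frac{k^2}m.
\end{equation*}
If $m\ge8$ and $k\le\sqrt{m/2}$, then $k\le m/4$, and both factors under the square root in $D_m$ are at least $1/2$. Hence $D_m\ge1+\lfloor\sqrt{m/2}\rfloor\ge\sqrt{m/2}$.

Finally, $\rho_{m,k}\to e^{-t^2}$ when $k/\sqrt m\to t>0$. By Fatou's lemma,
\begin{equation*}
\liminf_{m\to\infty}D_m/\sqrt m\ge2\int_0^\infty e^{-t^2/2}\,dt=\sqrt{2\pi}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}(i)]
Take a nonzero $X\in\X_\vp$, and let $b\le\vp\le1$ and $\nu_j$ be as in Lemma~\ref{lem:2}. Comparing coefficients in the identity $\phi_X'=\phi_X\,(\ln\phi_X)'$, and using $\E X=0$, we get
\begin{equation*}
\frac{\ka_m(X)}{(m-1)!}=\frac{\E X^m}{(m-1)!}-\sum_{j=2}^{m-2}\frac{\E X^j}{j!}\,\frac{\ka_{m-j}(X)}{(m-j-1)!}.
\end{equation*}
Because $b\le1$, the numbers $a_m:=|\ka_m(X)|/((m-1)!\,b)$ satisfy
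\begin{equation*}
a_m\le m\nu_m+\sum_{j=2}^{m-2}\nu_ja_{m-j}.
\end{equation*}
Suppose that $C\ge0$, $c\ge\sqrt m/D_m$, and $a_k\le C+c\sqrt k$ for $2\le k<m$. Then \eqref{eq:lem2} gives
\begin{equation}\label{eq:ind}
a_m\le m\nu_m+C+c\sqrt m\,(1-D_m\nu_m)\le C+c\sqrt m.
\end{equation}
With $C=0$ and $c=\sqrt2$, induction yields $a_m\le\sqrt{2m}$ for all $m\ge2$. This is the explicit bound in (i).

Now take any $c>1/\sqrt{2\pi}$, and choose $m_0$ so that $c\ge\sqrt m/D_m$ for all $m\ge m_0$. With $C=\sqrt{2m_0}$, the bound just proved and \eqref{eq:ind} give $a_m\le C+c\sqrt m$ for all $m$. Here $C$ depends only on $c$. So, by Stirling's formula, uniformly in $\vp\le1$,
\begin{equation*}
K_m(\vp)/\vp\le(1+o(1))\,(m-1)!\sqrt{m/(2\pi)}\sim(m/e)^m.
\end{equation*}

For the lower bound, take $X=mY_s$ with $s=m-\ln\vp$. By \eqref{eq:Ybound}, $X\in\X_\vp$. Expanding the logarithm of \eqref{eq:phiY} in powers of $e^{w-s}$, we get
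\begin{equation*}
\ka_m(Y_s)=\sum_{k=1}^\infty(-1)^{k-1}k^{m-1}e^{-ks}.
\end{equation*}
The ratio of the moduli of consecutive terms is at most $2^{m-1}e^{-s}\le\frac12(2/e)^m<1$. Therefore
\begin{equation*}
K_m(\vp)\ge m^m\ka_m(Y_s)\ge\vp\,(m/e)^m\big(1-\tfrac12(2/e)^m\big).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}(ii)]
Write $r:=r(\vp)<1$. We start with a general observation.

Since $e^u\le2\psi(u)+4$, the moments $\E e^{|X|}$ are bounded on $\X_\vp$. So this class is tight. Suppose that $U_m\in\X_\vp$ and $U_m\to U$ in distribution, along some sequence of values of $m$. By uniform integrability and Fatou's lemma, $U\in\X_\vp$. Also, $\phi_{U_m}\to\phi_U$ uniformly on compact subsets of the strip $|\Re z|<1$.

Choose $\varrho\in(r,1)$ so that $\phi_U$ has no zeros with $r<|z|\le\varrho$. Integrate $z^{-m}\phi_{U_m}'(z)/\phi_{U_m}(z)$ over the circle $|z|=\varrho$. The residue theorem gives
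\begin{equation}\label{eq:res}
\frac{\ka_m(U_m)}{(m-1)!}=-\sum_\zeta\zeta^{-m}+O(\varrho^{-m}),
\end{equation}
where $\zeta$ runs over the zeros of $\phi_{U_m}$ in $|z|<\varrho$, counted with multiplicity. All of them satisfy $|\zeta|\ge r$. By Hurwitz's theorem, for large $m$ their number equals the number $N$ of zeros of $\phi_U$ on the circle $|z|=r$, also counted with multiplicity.

We claim that $N\le2$. Indeed, let $\phi_U(z)=0$ and $|z|=r$. By \eqref{eq:normT}, $\|T_z\|_\vp\ge1$, whence $\E\psi(|T_z|)\ge\vp\ge\E\psi(|U|)$. By the equality case of Theorem~\ref{th:1}, $U$ has the distribution of $T_z$. By \eqref{eq:phiY}, the zeros of $\phi_U$ on the circle are then $z$ and $\bar z$, and they are simple.

Thus $|\ka_m(U_m)|\le(2+o(1))(m-1)!\,r^{-m}$. Applying this to nearly extremal r.v.'s $U_m$, along convergent subsequences, we obtain the upper bound in (ii).

For the lower bound, let $s_*$ be a minimizer of $R_\vp$. The function $\vartheta(s):=\arg(s+\pi i)$ has a nonzero derivative. So there are $s_m=s_*+O(1/m)$ such that $m\vartheta(s_m)$ is an integer multiple of $\pi$. Since $R_\vp'(s_*)=0$, we have $R_\vp(s_m)=r+O(m^{-2})$.

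Take $U_m:=Y_{s_m}/\|Y_{s_m}\|_\vp$. For large $m$, the two zeros in \eqref{eq:res} are $R_\vp(s_m)e^{\pm i\vartheta(s_m)}$. Hence $|\sum_\zeta\zeta^{-m}|=2R_\vp(s_m)^{-m}\sim2r^{-m}$, which completes the proof.
\end{proof}

From \eqref{eq:sum} and Theorem~\ref{th:3} we get

\begin{corollary}\label{cor:1}
If $\vp\le1$, then
\begin{equation}\label{eq:cor1}
|\ka_m(S_n)|\le\sqrt{2/m}\;m!\,B^2M^{m-2}\quad\text{for all }m\ge2.
\end{equation}
If $\vp>1$, then no bound of the form $C\,m!\,B^2M^{m-2}$, with $C$ depending only on $\vp$, holds for all $m$ and all such sums.
\end{corollary}

The factor $\sqrt2$ in \eqref{eq:cor1} cannot be reduced: take $m=2$, $S_n=Y_0$ and $\vp\downarrow0$. The usual sub-exponential norm, based on the function $e^u-1$, is at least $\|\cdot\|_1$. So \eqref{eq:cor1} with $\vp=1$ holds for that norm too.

\begin{remark}
Let $\sigma^2$ be the variance of $S_n$. By \cite[Proposition~2]{pin}, $B^2\to\sigma^2/2$ as $\vp\downarrow0$. Whenever $\vp\le1$ and $B^2\le\sigma^2$, inequality \eqref{eq:cor1} gives $|\ka_m(S_n/\sigma)|\le m!\,(M/\sigma)^{m-2}$. This is the Statulevi\v cius condition with $\gamma=0$ and $\Delta=\sigma/M$, under which \cite[Theorem~2.3]{DJS} provides two-sided tail asymptotics. So the scale $M$ of the upper tail bounds in \cite{pin} also serves, unchanged, in the method of cumulants.
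\end{remark}

\section{Illustration: sub-Gaussian random variables}\label{subg}

Inequality \eqref{eq:th1exp} locates the zeros under assumptions on the m.g.f.\ itself. In the sub-Gaussian case the answer is in closed form.

\begin{corollary}\label{cor:2}
Let $\mathcal G$ be the class of r.v.'s $X$ such that $\E e^{hX}\le e^{h^2/2}$ for all real $h$. A non-real point $z=\al+i\be$ with $\al\ne0$ is a zero of $\phi_X$ for some $X\in\mathcal G$ if and only if
\begin{equation*}
2|\al\be|\ge\pi\tanh\frac{\pi|\al|}{2|\be|}.
\end{equation*}
For $\al=0$, the condition is $|\be|\ge\pi/2$. In particular, no $\phi_X$ with $X\in\mathcal G$ vanishes in the disc $|z|<\pi/2$, and this radius is the best possible.
\end{corollary}

\begin{proof}
Every $X\in\mathcal G$ has mean zero, and we may assume that $\al\ge0$. Let $v(s):=\tanh(s/2)/(2s)$, with $v(0):=1/4$. In the notation \eqref{eq:T}, the stated conditions read $\de^2v(s)\le1$.

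The Kearns--Saul inequality \cite{KeS}, proved in \cite{BK}, states that $\E e^{hY_s}\le e^{v(s)h^2/2}$ for all real $h$. So $\de^2v(s)\le1$ implies $T_z\in\mathcal G$.

Conversely, let $X\in\mathcal G$ and $\phi_X(z)=0$. If $\al>0$, then \eqref{eq:th1exp} with $\theta=2\al$ and \eqref{eq:phiY} give
\begin{equation*}
e^{2\al^2}\ge\E e^{2sY_s}=e^{s\tanh(s/2)},
\end{equation*}
that is, $\de^2v(s)\le1$. If $\al=0$, then \eqref{eq:th1exp} gives $e^{\theta^2/2}\ge\cosh(\theta\de/2)$ for all $\theta>0$, whence $\de\le2$.

Finally, using $t\coth t\le1+t^2/3$ and $\pi^2<12$, we get
\begin{equation*}
|z|^2=\frac{s^2+\pi^2}{\de^2}\ge(s^2+\pi^2)v(s)\ge\frac{s^2+\pi^2}{4+s^2/3}\ge\frac{\pi^2}4.
\end{equation*}
The m.g.f.\ $\cosh z$ of $2Y_0\in\mathcal G$ vanishes at $i\pi/2$.
\end{proof}

\section{Conclusion}

The questions of Section~\ref{review} have the following answers.
\begin{itemize}
\item Among zero-mean r.v.'s whose m.g.f.\ vanishes at a given complex point, one explicit two-point distribution has the smallest exponential moments, in the sense of Theorem~\ref{th:1}.
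\item This determines the zero-free region exactly at every threshold level (Theorem~\ref{th:2}), and also for sub-Gaussian r.v.'s (Corollary~\ref{cor:2}).
\item The level $1$ is the largest one at which the whole disc $|z|<1/M$ is always free of zeros. It is also the largest one at which the cumulants are always $O(m!\,B^2M^{m-2})$.
\item The best constants in the cumulant bounds are found asymptotically, on both sides of this level and at it (Theorem~\ref{th:3}).
\end{itemize}

We have not found $K_m(\vp)$ exactly for fixed $m$. For $1<\vp<\psi(\pi)$, the radius $r(\vp)$ is given only as the minimum of a function of one real variable.

\end{document}
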